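\documentclass[english,10pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}

\title{Window-flow control of a single flow in a tandem:\\ an exact rate for one window, undecidable stability for nine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Calculus analyzes window-flow control by replacing each feedback loop with a throttle server. With cross traffic, this gives a sufficient condition for stability. A recent paper by Bouillard singles out two favorable situations: windows that control only one flow, and nested windows.

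We ask whether the analysis can be made exact when both hold. We consider a tandem with strict service curves and blind multiplexing, where one flow is controlled and the cross flows are not. With one end-to-end window around at least two servers, and piecewise linear curves (concave for arrivals, convex for service), we compute the exact rate guaranteed to the controlled flow by a linear program of polynomial size.

With nine nested windows starting at the same point, we prove that stability is undecidable. This holds for rate-latency servers with load at most $2/3$, and cross flows constrained by at most two token buckets each. Every sound algorithmic analysis therefore fails to bound some stable networks of this class.
\end{abstract}

\section{Introduction}

A window limits the amount of data that a flow may have in a part of a network. This protects the buffers, but also limits the throughput: a controlled flow can be unstable although no server is overloaded. The first question about a set of windows is thus whether it sustains the rate of the flow.

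\paragraph{Exact analyses in Network Calculus.}
Two cases are well understood. When a flow is alone, its windows define a (min,plus)-linear system, which is solved by sub-additive closures~\cite{ACOR99,BPC09}. When there are many flows but no window, the exact worst-case performance of a tandem under blind multiplexing is given by a linear program~\cite{BJT10}.

\paragraph{The problem with cross traffic.}
Hamscher et al.~\cite{HWS25} proposed an analysis that combines many flows with complex feedback structures. Bouillard~\cite{Bou26} showed that it can overlook instability, and gave a corrected analysis for some structures. Her paper ends with two principles expected to make a structure analyzable: \emph{flow separation}, whose extreme case is one flow per window, and \emph{control nesting}.

The resulting stability tests are only sufficient. They compute a residual service curve and then its throttle, so the bursts of the cross traffic are paid again at every round trip. In reality, a burst spent during one round trip may be unavailable in the next. We show that this memory can be handled exactly for one window. For several windows it cannot, even if they are nested and all control the same single flow.

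\paragraph{Undecidability in networks.}
Gamarnik and Katz~\cite{GK09} proved that stability is undecidable for deterministic multiclass queueing networks. Their construction uses cyclic routes, non-preemptive priorities, and finite buffers that drop jobs. Our networks are lossless fluid tandems, in which sources may send less and servers may serve more than their curves indicate, so a computation cannot be forced on them. We arrange instead that only a correct computation can push the throughput below a threshold. The reduction is from probabilistic automata~\cite{CL89,Rote24}, which have been used in this way for matrix products~\cite{BT00} and planning problems~\cite{MHC03}.

\paragraph{Contributions:}
All results are for the model of Section~\ref{sec:model}, with a single controlled flow.
\begin{itemize}
\item We describe the worst-case trajectories by sequences of \emph{rounds} (Section~\ref{sec:rounds}).
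\item For one end-to-end window, we show that repeating a single round is enough, and obtain the exact guaranteed rate in polynomial time. It can exceed the throttle rate by an arbitrary factor (Section~\ref{sec:one}).
\item Our main result is that stability is undecidable for nine nested windows, and that the stable networks are not even recursively enumerable (Section~\ref{sec:nine}).
\end{itemize}

\section{Network Calculus framework}
\label{sec:model}

We use the notations of~\cite{Bou26}: $\N_n=\{1,\dots,n\}$, the token bucket is $\gamma_{r,b}(t)=b+rt$ for $t>0$, and the rate-latency curve is $\beta_{R,T}(t)=R(t-T)_+$. Norms and distances are those of $\ell_1$. All parameters of a network are rational.

\subsection{The network model}

The network is a tandem of servers $1,\dots,n$. Flow $i$ crosses servers $f_i,\dots,\ell_i$, and we write $i\in j$ if it crosses server $j$. Its external arrival process is $A_i$. Its arrival and departure processes at server $j$ are $A_i^{(j)}\ge D_i^{(j)}$, with $A_i^{(j+1)}=D_i^{(j)}$. All processes are non-decreasing, left-continuous and null at $0$.

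Flow $0$ crosses all the servers, and we write $D_0=D_0^{(n)}$. The other flows are the \emph{cross flows}. They are not controlled, so $A_i^{(f_i)}=A_i$. They satisfy $A_i(t)-A_i(s)\le\alpha_i(t-s)$ for $s\le t$, where $\alpha_i$ is a minimum of finitely many token buckets.

Server $j$ offers a \emph{strict} service curve $\beta_j$, which is a maximum of finitely many rate-latency curves: it serves at least $\beta_j(t-s)$ in every interval $(s,t]$ during which it is backlogged. Multiplexing is blind, that is, the service is divided arbitrarily among the flows. We denote by $start_j(t)$ the last time $s\le t$ at which server $j$ is empty.

\subsection{Window-flow control and stability}

Flow $0$ is controlled by finitely many windows, all starting at the first server. Window $e$ has size $W_e>0$ and ends after server $u_e\ge2$, and one of the windows has $u_e=n$. The windows count only the data of flow $0$. The process $A'_0$ entering the first server is given by the usual synchronization equation
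\begin{equation}
\label{eq:sync}
A'_0=A_0\wedge\bigwedge_e\big(D_0^{(u_e)}+W_e\big).
\end{equation}
The windows are thus nested, and each of them controls one flow, which traverses it entirely.

A \emph{trajectory} is a family of processes satisfying all these constraints. Flow $0$ is \emph{offered the service curve} $\beta$ if, in every trajectory and for every $t$, there is $s\le t$ with $D_0(t)\ge A_0(s)+\beta(t-s)$. Given also an arrival curve for flow $0$, the network is \emph{stable} if the total backlog, including $A_0-A'_0$, is bounded over all times and trajectories.

\section{Trajectories as sequences of rounds}
\label{sec:rounds}

A round describes one trip through a window. Its constraints, and the two constructions below, come from the analysis of a tandem without feedback~\cite{BJT10}. What we add is the chaining of rounds through Equation~\eqref{eq:sync}.

\begin{defi}[round]
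A \emph{round} of type $e$ has one \emph{stage} for each server $j\le u_e$. Stage $j$ has a length $\tau_j\ge0$, served amounts $y_{i,j}\ge0$ for the flows $i\in j$, and arrivals $a_{i,j}\ge0$ for the cross flows $i\in j$, such that
\begin{equation}
\label{eq:round}
\sum_{i\in j}y_{i,j}\ge\beta_j(\tau_j)
\qquad\text{and}\qquad
\sum_{l=f_i}^{j}y_{i,l}\le\sum_{l=f_i}^{j}a_{i,l}\quad(i\in j,\ i\ne0).
\end{equation}
We set $a_{i,j}=0$ if $i\notin j$. The \emph{duration} of the round is $d=\sum_j\tau_j$, and we write $y=\sum_jy_{0,j}$.

A sequence of rounds is \emph{admissible} if, for every token bucket $\gamma_{r,b}$ of a cross flow and every block of consecutive stages of total length $t$, the arrivals of that flow in the block are at most $b+rt$. Blocks may extend over several rounds.
\end{defi}

\begin{lemma}
\label{lem:back}
For every trajectory and every time $t$, there are $s\le t$ and an admissible sequence of rounds $1,\dots,K$ such that $\sum_kd_k=t-s$ and
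$$D_0(t)=A_0(s)+\sum_{k<K}W_{e_k}+\sum_{k\le K}y_k.$$
\end{lemma}

\begin{proof}
Given a type $e$ and a time $t_{u_e}$, define $t_{j-1}=start_j(t_j)$ for $j=u_e,\dots,1$, and set
$$\tau_j=t_j-t_{j-1},\qquad y_{i,j}=D_i^{(j)}(t_j)-D_i^{(j)}(t_{j-1}),\qquad a_{i,j}=A_i(t_j)-A_i(t_{j-1}).$$
The first inequality of~\eqref{eq:round} is the strict service guarantee. Server $j$ is empty at $t_{j-1}$, so $y_{i,j}=D_i^{(j)}(t_j)-A_i^{(j)}(t_{j-1})$, and these terms telescope. For a cross flow, their sum up to $j$ is $D_i^{(j)}(t_j)-A_i(t_{f_i-1})\le A_i(t_j)-A_i(t_{f_i-1})$, which is the second inequality. For flow $0$ we get $D_0^{(u_e)}(t_{u_e})=A'_0(t_0)+y$.

Build the last round in this way from time $t$, with $u_e=n$. If $A'_0(t_0)=A_0(t_0)$, stop with $s=t_0$. Otherwise $A'_0(t_0)=D_0^{(u_{e'})}(t_0)+W_{e'}$ for some $e'$. Build a preceding round of type $e'$ from time $t_0$, and repeat. Each repetition decreases $A'_0(t_0)$ by at least $\min_eW_e$, so the process stops. The stages partition $(s,t]$, hence the sequence is admissible.
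\end{proof}

\begin{lemma}
\label{lem:real}
Consider an infinite periodic admissible sequence of rounds with positive stage lengths, laid out from time $0$, and let $V_k=\sum_{l\le k}(W_{e_l}+y_l)$. Let $A_0$ be an arrival process. Assume either that all $y_k$ are zero, or that $A_0\ge V_k$ during round $k$ for all $k$. Then there is a trajectory with arrivals $A_0$ in which $D_0\le V_k$ during round $k$, for all $k$.
\end{lemma}

\begin{proof}
Stages are left-open, right-closed intervals. During stage $j$, every server other than $j$ forwards its input instantaneously. Cross flow $i$ arrives at rate $a_{i,j}/\tau_j$, and server $j$ serves flow $i$ at rate $y_{i,j}/\tau_j$. Right after the stage, server $j$ releases all its content. Right after the round, all this content leaves the tandem.

The arrival processes of the cross flows are piecewise linear, so their constraints need only be checked at the ends of stages, where they hold by admissibility. The backlogs of these flows are non-negative by~\eqref{eq:round}. A backlogged period of server $j$ lies within one stage, where the service rate is at least $\beta_j(\tau_j)/\tau_j$. This is enough because $\beta_j$ is convex and null at $0$.

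During stage $j$, Equation~\eqref{eq:sync} reads $A'_0=A_0\wedge(D_0+\min\{W_e:u_e\ge j\})$. This defines a non-decreasing process. In round $k$, $D_0$ increases by $y_k$. Right after the round it jumps to the value of $A'_0$, hence by at most $W_{e_k}$. This gives the bound on $D_0$, and each of the two assumptions ensures $D_0\le A'_0$.
\end{proof}

\section{Case 1: a single window}
\label{sec:one}

Assume that there is one window, of size $W$, around the $n\ge2$ servers. Let $\cP$ be the set of rounds such that, for every token bucket $\gamma_{r,b}$ of a cross flow $i$,
\begin{equation}
\label{eq:cyc}
\sum_{j=1}^na_{i,j}\le rd
\qquad\text{and}\qquad
\sum_{j\in I}a_{i,j}\le b+r\sum_{j\in I}\tau_j\quad\text{for every cyclic interval $I\subsetneq\N_n$.}
\end{equation}
This is a polyhedron of polynomial size. The infinite repetition of a round of $\cP$ is admissible, since a block consists of whole periods and at most one cyclic interval. Define
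$$R^*=\inf\Big\{\frac{W+y}{d}:\text{rounds of }\cP\text{ with }d>0\Big\}.$$
By the standard homogenization~\cite{CC62}, $R^*$ is the value of a linear program: multiply the constant terms of~\eqref{eq:round} and~\eqref{eq:cyc} by a new variable $\lambda\ge0$, impose $d=1$, and minimize $W\lambda+y$.

\begin{theorem}
\label{th:one}
With a single window around $n\ge2$ servers, flow $0$ is offered the service curve $t\mapsto(R^*t-C)_+$ for some constant $C$. For every $r_0>R^*$, there is a burst $b_0$ and a trajectory with $A_0=\gamma_{r_0,b_0}$ in which the backlog of flow $0$ grows linearly. The exact guaranteed rate is thus $R^*$, which is computable in polynomial time.
\end{theorem}

\begin{proof}
The inequality $R^*d-y\le W$ holds on $\cP$. By Farkas' lemma, it follows from a non-negative combination of the linear inequalities that define $\cP$.

Take $K$ admissible rounds and add them coordinatewise. The sum satisfies these inequalities with their constant terms multiplied by $K$, up to an error of one burst $b$ in~\eqref{eq:cyc}. Indeed, the first inequality of~\eqref{eq:cyc} corresponds to a single block, and a cyclic interval to at most $K+1$ blocks. Hence $R^*\sum_kd_k\le KW+\sum_ky_k+C'$, where $C'$ does not depend on the sequence. Lemma~\ref{lem:back} gives the service curve, with $C=C'+W$.

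If $r_0>R^*$, some round of $\cP$ has $r_0d>W+y$. The round with $\tau_j=1$, $y_{0,j}=\beta_j(1)$ and no cross traffic is also in $\cP$, so by convexity we may assume that all stage lengths are positive. Repeat the round forever and take $b_0=W+y$. Lemma~\ref{lem:real} applies, and the backlog at the end of round $k$ is at least $k(r_0d-W-y)$.
\end{proof}

\begin{example}
Take two servers $\beta_{R,T}$ with $T>0$, each crossed by its own one-hop flow $\gamma_{r,b}$, with $r<R/2$. The residual service curve of flow $0$ has latency $T'=2(RT+b)/(R-r)$. Its throttle has rate at most $W/T'$, which tends to $0$ as $b$ grows. On $\cP$ we have $\tau_j\le T+(y_{0,j}+rd)/R$, so $(1-2r/R)d\le2T+y/R$. Hence, for every $b$,
$$R^*\ge(1-2r/R)\min\big(R,\,W/(2T)\big).$$
\end{example}

\section{Case 2: nine nested windows}
\label{sec:nine}

The proof of Theorem~\ref{th:one} averages the rounds. Rounds of different types cannot be averaged, and we now use the sequence of types as a program. The token buckets of some cross flows are its memory, and other cross flows shorten every round that executes an instruction incorrectly. We start from the following result of Condon and Lipton~\cite{CL89}; see~\cite[Theorems 1 and 7]{Rote24} for a complete proof.

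\begin{theorem}[\cite{CL89}]
\label{th:pfa}
From a two-counter machine, one can compute two rational stochastic matrices $M_1,M_2$ of some order $S$, a rational probability row vector $\pi$ and a state $f$ with the following property. If the machine halts, then $(\pi M_{\sigma_1}\cdots M_{\sigma_m})_f\ge3/4$ for some word $\sigma_1\cdots\sigma_m$. Otherwise this quantity is at most $1/4$ for every word.
\end{theorem}

We fix such an automaton. Every constant chosen below is rational, and can be computed from the automaton and the constants chosen before it.

\subsection{The instructions}

The \emph{control graph} has seven vertices $0,1_1,1_2,1_3,2,3,4$. The \emph{level} of a vertex is its name without the index, taken modulo $5$. The nine arcs, which will be the types of rounds, are listed in Table~\ref{tab:types}.

We use vectors $\Delta\in\R^N$, where $N=2^7+2S+2$. There is one \emph{control} coordinate $\Delta_U$ for each set $U$ of vertices. Then come two groups $\Delta_X,\Delta_Y\in\R^S$ of \emph{data} coordinates, and finally two \emph{balancing} coordinates. A vector is \emph{balanced} if $\sum_i\Delta_i=\sum_ii\Delta_i=0$. The balancing coordinates are then linear functions of the others, with coefficients at most $N$ in absolute value.

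\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\hline
type $e$ & name & arc & $(\Delta_X,\Delta_Y)$\\
\hline
$\sigma\in\{1,2\}$ & step & $0\to1_\sigma$ & $(v,-vM_\sigma)$\\
$3$ & accept & $0\to1_3$ & $(v,-\pi)$, with $v_f\ge3/4$\\
$7-\sigma$, $\sigma\in\N_3$ & pad & $1_\sigma\to2$ & $(0,0)$\\
$7$ & test $X$ & $2\to3$ & $(10\cdot\one,0)$\\
$8$ & copy & $3\to4$ & $(-v,v)$\\
$9$ & test $Y$ & $4\to0$ & $(0,10\cdot\one)$\\
\hline
\end{tabular}
\caption{The nine types. Here $v$ ranges over the probability vectors. In types $1,2,3,8$, the vector with a plus sign is \emph{read} and the one with a minus sign is \emph{written}.}
\label{tab:types}
\end{table}

For an arc $e=(q\to q')$, let $Q_e$ be the polytope of balanced vectors with $\Delta_U=\one_{q'\in U}-\one_{q\in U}$ and with data coordinates as in the table. Let $Q$ be the convex hull of all the $Q_e$. The affine function $\lambda_e(\Delta)=2-\Delta_{\{q'\}}+\Delta_{\{q\}}$ is zero on $Q_e$ and at least $1$ on the other polytopes. Hence $Q_e=Q\cap\{\lambda_e\le0\}$.

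Let $\mu(\Delta)=\sum_i(i/N)\Delta_i$ and $\cH=\{\mu=0\}$, so that $Q\subset\cH$. Choose affine functions $h_1,\dots,h_H$ such that $Q=\{\Delta\in\cH:h_1\le0,\dots,h_H\le0\}$, and include the nine functions $-2\lambda_e$ among them.

Finally, set $\bar x=11N^2$. To a vector $\Delta$ we associate $x=\bar x\one+\Delta$, which is positive when $\Delta\in Q$.

\subsection{The tandem network}

It is convenient to number the servers from $0$ to $n=N+2H+11$. Let $\varepsilon=1/(200n)$, and let $\Lambda\ge8\cdot3^{n+1}$ be a constant fixed later. Server $j$ offers $\beta_{R_j,T_j}$ with $R_j=\Lambda^{n+1-j}$. Server $0$ has latency $T_0=T$ and no cross flow. We describe the other servers by the cross flows that end there. \emph{The arrival curve of a flow ending at server $j$ is given in units of $R_j$.}

\begin{itemize}
\item Each server $i\in\N_N$ is a \emph{counter}. One flow, also numbered $i$, ends there. It has path $\langle i\rangle$ and curve $\gamma_{r_i,b_i}$.
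\item An \emph{adder} $j$ has a gain $g$ and weights $0=w_0\le w_1\le\dots\le w_N=1$. For each $i\in\N_N$, there is a flow with path $\langle i,\dots,j\rangle$, burst $0$ and rate $\frac{g}{1+g}(w_i-w_{i-1})$.
\item A \emph{bend} $j$ has a threshold $\theta_j>0$. There is one flow, with path $\langle j-1,j\rangle$ and curve $\min(\frac35t,\frac23\theta_j+\frac13t)$.
\end{itemize}

Server $N+1$ is an adder with gain $1$ and weights $i/N$. Server $N+2$ is a bend with threshold $\bar x\sum_ii/N$. Then come $H$ pairs, each made of an adder of gain $\varepsilon$ followed by a bend. The last nine servers are adders of gain $\varepsilon$, and window $e$ ends after the $e$-th of them: $u_e=n-9+e$. Only these nine servers and server $0$ may have a non-zero latency.

\paragraph{Greedy rounds.}
In a round of type $e$, the \emph{home} of cross flow $i$ is the server $\min(\ell_i,u_e)$. Let $x_i=a_{i,i}/R_i$ be the consumption of counter $i$, and $\Delta=x-\bar x\one$. Define $\psi_0=0$, $\psi_i=x_i$ for $i\in\N_N$, and
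$$\psi_j(\tau)=\frac1{R_j}\sum_{i\text{ with home }j}\alpha_i(\tau_{f_i}+\dots+\tau_j)\qquad(N<j\le u_e).$$
Here $\alpha_i$ is read as a minimum of affine functions on all of $\R$. The slopes of $\psi_j$ in each variable are in $[0,3/5]$. So the triangular system $\tau_j=T_j+\psi_j(\tau)$ has a unique solution $\tau^*$, the \emph{greedy lengths}. They are non-decreasing and Lipschitz functions of $\Delta\in\R^N$. Let $F_e(\Delta)=\sum_j\tau_j^*$.

For an adder before the last nine, and for a bend, the solutions are respectively
\begin{equation}
\label{eq:gates}
\tau_j^*=g\Big(\sum_{i=1}^Nw_ix_i+\sum_{N<l<j}\tau_l^*\Big)
\qquad\text{and}\qquad
\tau_j^*=\tfrac32\tau^*_{j-1}-(\tau^*_{j-1}-\theta_j)_+.
\end{equation}
For the last nine adders, a latency term is added. Server $u_e$ is also the home of the flows of each later adder $j$, which count with a factor $\Lambda^{u_e-j}$. This raises its gain to at most $3\varepsilon$.

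The greedy lengths are obtained when every cross flow is served only at its home. The rates decrease so fast that nothing is gained by serving it earlier (compare with the worst-case scenarios of~\cite{BN15}).

\begin{lemma}
\label{lem:greedy}
Every round of type $e$ in an admissible sequence satisfies
$$d+\sum_j(\tau_j-\tau_j^*)_+\le F_e(\Delta)+y/4.$$
\end{lemma}

\begin{proof}
Let $R_jm_j^+$ be the amount served in stage $j$ to flow $0$ and to the flows with a later home. Let $R_jm_j^-$ be the amount served before stage $j$ to the flows with home $j$. By~\eqref{eq:round} and the choice of the rates,
$$\tau_j\le T_j+\psi_j(\tau)+m_j^+-m_j^-
\qquad\text{and}\qquad
\sum_jm_j^+\le\frac1\Lambda\Big(y+\sum_jm_j^-\Big).$$
The solution $\tau_j$ of $\tau_j=\psi_j(\tau)+c$ has slopes in $[1,5/2]$ with respect to $c$, and in $[0,3/2]$ with respect to each earlier length. By induction, $\tau_j-\tau_j^*\le\zeta_j-m_j^-$, where $\zeta_j=\frac32\sum_{l<j}\zeta_l+\frac52m_j^+\ge0$. Moreover,
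$$\sum_j\zeta_j\le3^{n+1}\sum_jm_j^+\le\frac18\Big(y+\sum_jm_j^-\Big).$$
Therefore $d-F_e(\Delta)+\sum_j(\tau_j-\tau_j^*)_+\le2\sum_j\zeta_j-\sum_jm_j^-\le y/4$.
\end{proof}

Next, we tune the servers so that the duration of a round checks the instruction. Let $p_i=1+2i/N$, and note that $p\cdot\Delta=0$ for balanced vectors.

\begin{lemma}
\label{lem:design}
One can choose $\Lambda$, the weights, the thresholds, the last nine latencies and constants $G,\kappa_0>0$, all independent of $T$, such that with $L_e=T+eG$,
\begin{enumerate}
\item[(a)] $F_e(\Delta)=L_e$ for all $\Delta\in Q_e$;
\item[(b)] $F_e(\Delta)\le L_e+p\cdot\Delta-\kappa_0\dist(\Delta,Q_e)$ for all $\Delta\in\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:gates}, up to additive constants, $\tau^*_{N+1}=\mu$ and $\tau^*_{N+2}=\mu-|\mu|/2$. Hence
\begin{equation}
\label{eq:split}
F_e(\Delta)=\text{const}+p\cdot\Delta-|\mu|/2+\Phi_e(\Delta),\qquad\text{where }\Phi_e=\sum_{j>N+2}\tau_j^*.
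\end{equation}

\emph{Weights and thresholds.} Give adder $j>N+2$ the weights $i/N+\eta z_{j,i}$, with $z_{j,N}=0$ and $\eta>0$. Every linear form on $\cH$ can be written as $z_j\cdot\Delta$ with such a vector $z_j$. Consider the \emph{linearized} system, where the term $(\cdot)_+$ of~\eqref{eq:gates} is dropped for the bends after server $N+2$. On $\cH$, each of its lengths after server $N+2$ is a constant plus $\eta$ times a linear form that does not depend on $\eta$.

For an adder $j$ in one of the $H$ pairs, this form is $\varepsilon z_j\cdot\Delta$ plus a form fixed by the earlier servers. We can therefore choose these $z_j$ from left to right, so that the adder of the $m$-th pair has linearized length $\theta+\eta h_m(\Delta)$ on $\cH$ for some constant $\theta$. We take this constant as the threshold of the next bend.

The linear form in the linearized $\Phi_e$ is now a fixed form plus $\sum_{l=1}^9B_{e,l}\,z_{u_l}\cdot\Delta$, where the matrix $B$ depends only on $\varepsilon$ and $\Lambda$. As $\Lambda\to\infty$, $B$ tends to a triangular matrix with diagonal $\varepsilon$. Fix $\Lambda$ so that $B$ is invertible. We can then choose the last nine vectors so that, for every $e$, the linearized $\Phi_e$ equals $C_e-\eta\lambda_e$ on $\cH$, for some constant $C_e$. Fix $\eta$ small enough for the weights to be positive and increasing, and for the thresholds to be positive.

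\emph{On $\cH$.} By monotonicity, the greedy lengths are at most the linearized ones. At the bend of the $m$-th pair, the difference is at least $\eta(h_m)_+$. If $\Delta\in Q$, the two systems coincide, so $\Phi_e=C_e$ on $Q_e$. Let $h=\max_m(h_m)_+$. Since $h\ge-2\lambda_e$,
$$\Phi_e\le C_e-\eta(\lambda_e+h)\le C_e-\eta\big((\lambda_e)_++h/2\big)\qquad\text{on }\cH.$$
By Hoffman's bound~\cite{Hof52}, the distance to a non-empty rational polyhedron is at most a computable constant times the largest violation of its defining inequalities. Thus $\Phi_e\le C_e-\kappa_0\dist(\Delta,Q_e)$ on $\cH$, for some $\kappa_0\in(0,1/4]$.

\emph{Outside $\cH$.} Subtracting $\mu(\Delta)$ from $\Delta_N$ brings $\Delta$ into $\cH$. This moves all the greedy lengths in the same direction, and their sum up to server $N+2$ changes by at most $\frac72|\mu|$. Each later adder, together with its bend if it has one, multiplies the total change by at most $1+8\varepsilon$. So $\Phi_e$ changes by at most $\frac72\big((1+8\varepsilon)^n-1\big)|\mu|\le|\mu|/4$. The distance to $Q_e$ changes by at most $|\mu|$. With~\eqref{eq:split}, this proves (a) and (b) for some constants $L_e$.

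\emph{Latencies.} The last nine latencies affect only these constants. We have $L_e=T+L_e^0+\sum_{l\le e}B'_{e,l}T_{u_l}$, with $1\le B'_{e,l}\le(1+3\varepsilon)^9\le1.1$. The solution $t$ of the triangular system $B't=(1,\dots,9)$ is positive, by induction, because $1.1(e-1)<e$ for $e\le9$. For large $G$, the latencies $Gt-(B')^{-1}L^0$ are therefore non-negative, and they give $L_e=T+eG$.
\end{proof}

\paragraph{Exact rounds.}
For $\Delta\in Q_e$, the \emph{exact round} of type $e$ has the greedy lengths, which are positive. Counter $i$ consumes $x_i$. Every other cross flow sends as much as its arrival curve allows, from the start of stage $f_i$ to the end of its home stage. Each cross flow is entirely served at its home, and $y=0$. The duration of this round is $L_e$.

To a round of type $e$ in an admissible sequence, we associate the exact round given by a point $\hat\Delta\in Q_e$ nearest to $\Delta$, with lengths $\hat\tau$. The \emph{error} of the round is
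$$\delta=\|\Delta-\hat\Delta\|+\sum_j(\tau_j-\hat\tau_j)_+.$$
The greedy lengths are Lipschitz in $\Delta$. So Lemmas~\ref{lem:greedy} and~\ref{lem:design} give a constant $\kappa>0$, independent of $T$, such that
\begin{equation}
\label{eq:key}
d\le L_e+p\cdot\Delta-\kappa\delta+y/4.
\end{equation}

\subsection{Token buckets and window sizes}

Because of the pads, the three cycles of the control graph have the same total duration $L=5T+31G$. Let $\bar\Delta$ be the balanced vector with control coordinates $0$ and data coordinates $2$. The counter flows have parameters
$$r_i=\frac{5(\bar x+\bar\Delta_i)}{L},\qquad
b_i=\begin{cases}\bar x+3/2&\text{for a control coordinate,}\\(1-r_i)(\bar x+10)&\text{for a data coordinate,}\\2\bar x&\text{for a balancing coordinate.}\end{cases}$$
Let $P=\bar x\sum_ip_i$, $\rho=p\cdot r=5P/L$ and $c=\kappa/(96S)$. The window sizes are
\begin{equation}
\label{eq:W}
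W_e=\frac{L_e-P-c\,\one_{e=3}}{1-\rho}.
\end{equation}
It remains to fix $T$. We take it large enough that $T\ge2\theta_j$ for every bend, $\rho\le1/2$, every $W_e$ is positive, and $r_i\max(81G,\bar x+10)\le1/10$ for every $i$.

Consider some consecutive exact rounds. Their \emph{span} at counter $i$ is the time from the start of stage $i$ in the first round to the end of stage $i$ in the last. Their \emph{excess} is $E_i=\sum x_i-r_i\cdot\text{span}$. A sequence of exact rounds respects the token bucket of counter $i$ if and only if all these excesses are at most $b_i$.

\begin{lemma}
\label{lem:excess}
\begin{enumerate}
\item[(a)] If there are at most three rounds, or if their types form a path of the control graph, then $E_i$ is within $1/10$ of $\bar x+\bar\Delta_i+\sum(\Delta_i-\bar\Delta_i)$.
\item[(b)] Let $i$ be a coordinate of $X$. Assume that the types, read forward or backward, form a path that starts and ends with a test of $X$. Then $E_i-b_i$ is the sum of $\Delta_i$ over the rounds that are not tests of $X$. The same holds for $Y$.
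\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu$ be the number of rounds. The span is within $9G$ of the total duration of the first $\nu-1$ rounds. All but at most eight of these rounds form complete cycles, and $|L_e-L/5|\le9G$. So the span is within $81G$ of $(\nu-1)L/5$. We conclude with $r_iL/5=\bar x+\bar\Delta_i$.

(b) The polytope of a test is a single point, so all the tests of $X$ have the same stage lengths. If there are $m+1$ of them, the span is $mL+\bar x+10$. The total consumption is $m(5\bar x+10)+\bar x+10$ plus the stated sum, and $r_iL=5\bar x+10$.
\end{proof}

\subsection{Undecidability}

We first show that a correct computation can be carried out by the cross traffic.

\begin{lemma}
\label{lem:yes}
If the machine halts, there is an infinite periodic admissible sequence of exact rounds whose period consists of complete cycles of the control graph and contains exactly one accept round.
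\end{lemma}

\begin{proof}
Take a word $\sigma_1\cdots\sigma_m$ as in Theorem~\ref{th:pfa}, and repeat the cycles through $1_{\sigma_1},\dots,1_{\sigma_m},1_3$. The first round reads $\pi$. Each later step, accept or copy round reads the vector written last. The accept round reads $\pi M_{\sigma_1}\cdots M_{\sigma_m}$, which is allowed, and writes $\pi$ again.

The flows of the adders never exceed their rates. The flow of a bend never exceeds its peak rate, and its bucket is refilled during stage $0$ because $T\ge2\theta_j$. It remains to check the counters, with Lemma~\ref{lem:excess}.

For a control coordinate, the sum of $\Delta_U$ along a path is in $[-1,1]$. So $E_i\le\bar x+1.1\le b_i$.

For a data coordinate, $\Delta_i-2$ equals $8$ in its test rounds. In the four rounds between two tests, it takes values at most $-1$ whose sum is $-8$. Consecutive rounds that start and end with a test have $E_i=b_i$, by (b). In all other cases $\sum(\Delta_i-2)\le7$, so $E_i\le\bar x+9.1\le b_i$, by (a).

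For both kinds of coordinates, $|\sum(\Delta_i-\bar\Delta_i)|\le8$. A balancing coordinate thus has $E_i\le\bar x+2N^2+8N^2+0.1\le b_i$.
\end{proof}

Conversely, if the machine does not halt, accept rounds must be paid for by errors.

\begin{lemma}
\label{lem:no}
If the machine does not halt, then every admissible sequence of rounds $1,\dots,K$ contains at most $5+96S\sum_k\delta_k$ accept rounds.
\end{lemma}

\begin{proof}
Replace each round by its associated exact round. As $r_i\le1$, admissibility and the definition of the error give, for any consecutive rounds,
\begin{equation}
\label{eq:near}
E_i\le b_i+\sum\delta.
\end{equation}
Let $k<k'$ be two successive accept rounds, with $3\le k$ and $k'\le K-2$. We claim that
\begin{equation}
\label{eq:claim}
\sum_{l=k-2}^{k'+2}\delta_l\ge\frac1{16S}.
\end{equation}
We may assume that all these errors are at most $1/10$.

\emph{The types form a path.} By~\eqref{eq:near} and Lemma~\ref{lem:excess}(a), the sum of $\hat\Delta_U$ over at most three consecutive rounds of this range is at most $1.9$. Take for $U$ the heads of two consecutive arcs. The sum would be $2$, unless the head of one arc is the tail of the other. So two consecutive arcs form a path, forward or backward.

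If the direction changed, there would be three consecutive arcs whose tails have levels $l$, $l\pm1$, $l$. Taking for $U$ the vertices of levels $l+1$ and $l+2$ would give the sum $2$. Hence the types of the whole range form a path in one direction. Lemma~\ref{lem:excess}(b) holds in both directions, so from now on we list the rounds in the order of this path.

\emph{What is read is close to what was written.} Between two successive tests of $X$, one round writes a vector $v$ in $X$ and a later round reads a vector $v'$ from it. By~\eqref{eq:near} and Lemma~\ref{lem:excess}(b), every coordinate of $v'-v$ is at most the total error of these six rounds. Both are probability vectors, so $\|v'-v\|$ is at most $2S$ times this error. The same holds for $Y$.

The first accept round writes $\pi$. It is linked to the second by a chain of such groups of six rounds, which all lie in the range. Each round belongs to at most four groups, and stochastic matrices do not increase distances. The second accept round therefore reads a vector within $8S\sum_l\delta_l$ of $\pi M_{\sigma_1}\cdots M_{\sigma_m}$, where $\sigma_1,\dots,\sigma_m$ are the steps in between. Coordinate $f$ is at least $3/4$ in the former vector and at most $1/4$ in the latter. This proves~\eqref{eq:claim}.

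If there are $a$ accept rounds, then~\eqref{eq:claim} applies to at least $a-5$ pairs. Each round lies in at most six of the corresponding ranges, which gives the result.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{th:main}
From a two-counter machine, one can compute a number $T^*$ and a tandem network under blind multiplexing, where
\begin{itemize}
\item the servers offer strict rate-latency service curves and have load at most $2/3$;
\item the cross flows are not controlled, and have at most two token buckets each;
\item flow $0$ has rate $1$ and is controlled by nine nested windows starting at the first server.
\end{itemize}
For every arrival curve $\gamma_{1,b_0}$ of flow $0$, with $b_0\ge0$, the following holds.
\begin{enumerate}
\item If the machine does not halt, flow $0$ is offered the service curve $\beta_{1,T^*}$ and the network is stable.
\item If the machine halts, there is a trajectory in which the backlog of flow $0$ grows linearly.
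\end{enumerate}
Consequently, stability is undecidable for this class of networks, and its stable networks are not recursively enumerable.
\end{theorem}

\begin{proof}
At server $j$, the cross flows that end there have a total long-term rate of at most $R_j/2$. All the other flows together have rate at most $2R_j/\Lambda$. So the load is at most $2/3$.

Assume that the machine does not halt, and consider a finite admissible sequence with $a$ accept rounds. The token buckets of the counters give
$$\sum_kp\cdot\Delta_k=\sum_k(p\cdot x_k-P)\le p\cdot b+\sum_k(\rho d_k-P).$$
Sum~\eqref{eq:key} over the rounds, and use~\eqref{eq:W} and then Lemma~\ref{lem:no}:
$$(1-\rho)\sum_k(d_k-W_{e_k})\le p\cdot b+ca-\kappa\sum_k\delta_k+\frac14\sum_ky_k\le p\cdot b+5c+\frac14\sum_ky_k.$$
As $\rho\le1/2$, we obtain $\sum_k(W_{e_k}+y_k)\ge\sum_kd_k-2p\cdot b-10c$. By Lemma~\ref{lem:back}, flow $0$ is offered $\beta_{1,T^*}$ with $T^*=2p\cdot b+10c+\max_eW_e$. Its backlog is at most $b_0+T^*$, so $A'_0$ is constrained by a token bucket of rate $1$. The servers then form an ordinary tandem with loads less than $1$, which is stable.

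Assume that the machine halts. Apply Lemma~\ref{lem:real} to the sequence of Lemma~\ref{lem:yes}, with $A_0(t)=t$. Since $L-5P=(1-\rho)L$, the window sizes along a cycle add up to $L$, minus $c/(1-\rho)$ if the cycle contains the accept round. Each cycle lasts $L$. The backlog of flow $0$ after $m$ periods is therefore at least $mc/(1-\rho)$.

The last statement follows, because the non-halting two-counter machines are not recursively enumerable.
\end{proof}

\paragraph{Consequence for the analysis of networks.}
Consider any algorithm that outputs only valid backlog bounds, and that is allowed to run forever. It may use throttle servers, fixed points, or larger and larger linear programs. By Theorem~\ref{th:main}, there are infinitely many stable networks of the above class for which it never outputs a finite bound.

\section{Conclusion}

For a tandem with one controlled flow and uncontrolled cross traffic, a single end-to-end window has an exact guaranteed rate given by a linear program, whereas nine nested windows make stability undecidable. Flow separation and control nesting are useful for obtaining safe bounds, but they do not lead to an exact algorithmic criterion.

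The reduction uses very different service rates and cross flows whose paths are not nested. It concerns the exact stability threshold, and does not rule out approximating it. The cases of two to eight windows, and of one token bucket per cross flow, remain open.

\end{document}
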